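\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\flex}{\texttt{FLEX-BC-PG}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Argmin}{Argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A short convergence proof for the flexible block-coordinate
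forward-backward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-coordinate proximal gradient methods may update any group of blocks in
parallel, as long as every block is visited within a fixed number of
iterations. Briceño-Arias, Gonçalves, Lauga, Pustelnik and Riccietti showed
that, for non-smooth and non-convex objectives with the Kurdyka-Łojasiewicz
(KŁ) property, the iterates then have finite length and converge to a critical
point. We give a short, self-contained proof of their theorem. One quadratic
minorant of the objective replaces the subdifferential calculus and the study
of the set of limit points. One monotone real sequence, built from a truncated
distance, replaces both the uniformized KŁ inequality and the induction that
is its usual alternative.
\end{abstract}

\section{Introduction}

This paper is concerned with the problem
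\begin{equation}\label{eq:problem}
  \min_{\bx=(x_1,\dots,x_L)\in\Hi}\ \Psi(\bx):=f(\bx)+\sum_{\ell=1}^L g_\ell(x_\ell),
\end{equation}
posed on a product $\Hi=\Hi_1\times\dots\times\Hi_L$ of Euclidean spaces. The
coupling term $f$ is smooth, the functions $g_\ell$ are only lower
semicontinuous, and no convexity is assumed. The algorithm \flex{} of
\cite{flex} applies proximal gradient steps to a group of blocks that may
change at every iteration. The main theorem of that paper
\cite[Theorem~3.9]{flex} states that its iterates have finite length and
converge to a critical point of $\Psi$. Our purpose is to prove this theorem
more simply.

\paragraph{State-of-the-art on KŁ convergence proofs.}
The standard argument is due to \cite{ab,abs,palm}. It begins with three
separate verifications: sufficient decrease, a bound on a subgradient, and
continuity of $\Psi$ along convergent subsequences. Two obstacles remain.

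The first is that the KŁ inequality is local. In \cite{abs,fgp}, one chooses a
good starting index and shows by induction that the iterates stay in the
neighborhood where it holds. In \cite{ab,palm}, one studies the set of all
limit points and makes the inequality uniform around this set by a covering
argument. The second obstacle is that the subgradient is controlled by the
previous step, whereas the decrease controls the next one. This leads to a
recursion between consecutive step lengths.

Essentially cyclic rules are treated within this scheme in \cite{cpr,xuyin}
for one block per iteration, and through an abstract theorem in \cite{ochs}.
The proof for parallel updates in \cite{flex} takes the route of \cite{palm},
and the result is extended to composite penalties and variable metrics in
\cite{lauga}.

\paragraph{One-step length estimates.}
A way around the second obstacle is known. For the backward Euler scheme,
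Merlet and Pierre \cite{mp} bound each step separately, according to whether
or not it halves the energy gap. Recently, Yang \cite{yang} analyzed
randomized block methods by telescoping $2\varphi(t/2)+\sqrt t$ in place of
the desingularizing function $\varphi$. We borrow this device. The analysis of
\cite{yang} still relies on subdifferential calculus, on the set of limit
points and on uniformization. It also assumes that the objective is continuous
on its domain, which \cite{flex} does not.

\paragraph{Contribution: one minorant and one monotone sequence.}
The simplification comes from two observations.

First, the point reached at the end of a cycle is a \emph{global} minimizer of
$\Psi$ plus a smooth function, although its blocks were computed at different
times. This gives a quadratic minorant of $\Psi$, which contains at once the
subgradient bound, the continuity along subsequences and the criticality of
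limit points. The viewpoint is close to Mairal's first-order surrogates
\cite{mairal}.

Second, there is no need to keep the iterates inside the KŁ ball. If the
distance to the center is truncated at the radius, a cycle that ends outside
the ball cannot reduce it. The KŁ inequality is therefore needed only where it
is available. This is a discrete form of Łojasiewicz's argument that a curve
with little length left in a ball cannot cross it \cite{loj}. We have not
found this form in the literature on descent methods.

\paragraph{Outline.}
Section~\ref{sec:algo} recalls the algorithm. Section~\ref{sec:conv} gives the
assumptions and the proof, which invokes no result from the works above.
Appendix~\ref{app} shows that the uniform bounds on the step-sizes, left
implicit in \cite{flex}, cannot be omitted.

\paragraph{Notations.}
Vectors of $\Hi$ are set in bold, and their blocks carry a subscript. Each
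space has its Euclidean norm, with $\|\bx\|^2=\sum_\ell\|x_\ell\|^2$. The
$\ell$-th block of a gradient is written $\nabla_\ell$. For $\tau>0$, the set
of minimizers of $g+\frac1{2\tau}\|\cdot-x\|^2$ is $\prox_{\tau g}(x)$.

\section{Block-coordinate forward-backward algorithm}\label{sec:algo}

\paragraph{\flex{} iterations.}
Start from $\bx^0$ with $\Psi(\bx^0)<+\infty$. Given sets of active blocks
$\II^n\subseteq\{1,\dots,L\}$ and step-sizes $\tau_\ell^n>0$, iteration $n$ is
\begin{equation}\label{eq:algo}
  x_\ell^{n+1}\in\prox_{\tau_\ell^n g_\ell}
     \big(x_\ell^n-\tau_\ell^n\nabla_\ell f(\bx^n)\big)\quad(\ell\in\II^n),
  \qquad x_\ell^{n+1}=x_\ell^n\quad(\ell\notin\II^n).
\end{equation}
After expanding the square, the update of an active block becomes
\begin{equation}\label{eq:model}
  x_\ell^{n+1}\in\Argmin\,(g_\ell+Q_\ell^n),\qquad
  Q_\ell^n(u):=\langle\nabla_\ell f(\bx^n),u-x_\ell^n\rangle
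     +\frac{1}{2\tau_\ell^n}\|u-x_\ell^n\|^2 .
\end{equation}

\paragraph{Cycles.}
For a fixed integer $K\ge1$, cycle $k$ consists of the iterations
$kK\le n<(k+1)K$. Its starting point and its length are
\[
  \xb^k:=\bx^{kK},\qquad D_k:=\sum_{n=kK}^{(k+1)K-1}\|\bx^{n+1}-\bx^n\|.
\]
Any two of the points $\bx^{kK},\dots,\bx^{(k+1)K}$ are at distance at most
$D_k$.

\section{Convergence of the algorithm}\label{sec:conv}

\subsection{Preliminaries in non-convex optimization}

Only two definitions are needed.

\begin{definition}\textbf{Subdifferential \cite{rw}.}
A vector $\bs$ is a Fréchet subgradient of $\Psi$ at $\bx$ if $\Psi(\bx)$ is
finite and $\Psi(\by)\ge\Psi(\bx)+\langle\bs,\by-\bx\rangle+o(\|\by-\bx\|)$ as
$\by\to\bx$. The limiting subdifferential $\partial\Psi(\bx)$ collects the
limits of Fréchet subgradients at points $\by^j\to\bx$ with
$\Psi(\by^j)\to\Psi(\bx)<+\infty$. In particular, it contains the Fréchet
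subgradients at $\bx$. The point $\bx$ is critical if
$0\in\partial\Psi(\bx)$.
\end{definition}

\begin{definition}\label{def:kl}\textbf{KŁ property \cite{palm}.}
We say that $\Psi$ has the KŁ property at $\xh$ if there are $\rho,\eta>0$ and
a continuous concave function $\varphi:[0,\eta)\to\RR_+$, of class $C^1$ on
$(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
\begin{equation}\label{eq:kl}
  \varphi'\big(\Psi(\bx)-\Psi(\xh)\big)\,\dist\big(0,\partial\Psi(\bx)\big)\ge1
\end{equation}
whenever $\|\bx-\xh\|<\rho$ and $0<\Psi(\bx)-\Psi(\xh)<\eta$.
\end{definition}

\subsection{Assumptions on the functions}

Conditions A1--A5 below are those of \cite{flex}, with the same labels.

\begin{assumption}\label{ass:functions}\leavevmode
\begin{itemize}
  \item[A1] $\Psi$ is coercive, and $f,g_1,\dots,g_L$ are bounded below.
  \item[A2] $\Psi$ has the KŁ property at every point where
    $\partial\Psi$ is nonempty.
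  \item[A3] Each $g_\ell:\Hi_\ell\to(-\infty,+\infty]$ is proper and lower
    semicontinuous.
  \item[A4] $f$ is of class $C^1$ on $\Hi$. There are constants
    $\beta_{\ell,j}>0$ such that
    $\|\nabla_\ell f(\bx)-\nabla_\ell f(\by)\|\le\beta_{\ell,j}\|x_j-y_j\|$
    whenever $\bx$ and $\by$ differ only in block $j$.
\end{itemize}
\end{assumption}

For a set of blocks $\II$, put
$\beta_\II:=(\sum_{\ell=1}^L\sum_{j\in\II}\beta_{\ell,j}^2)^{1/2}$. If $\bv$
vanishes outside $\II$, then changing one block at a time and applying the
Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:lip}
  \|\nabla f(\bx+\bv)-\nabla f(\bx)\|^2
  \le\sum_{\ell=1}^L\Big(\sum_{j\in\II}\beta_{\ell,j}\|v_j\|\Big)^2
  \le\beta_\II^2\|\bv\|^2 .
\end{equation}
As in \cite{flex}, we write $\beta_f^n:=\beta_{\II^n}$ and
$\beta_f:=\beta_{\{1,\dots,L\}}$. Recall also the descent lemma: if a $C^1$
function $F$ satisfies $\|\nabla F(\bx+t\bv)-\nabla F(\bx)\|\le\beta t\|\bv\|$
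for $t\in[0,1]$, then integration in $t$ yields
\begin{equation}\label{eq:descent}
  F(\bx+\bv)\le F(\bx)+\langle\nabla F(\bx),\bv\rangle+\frac\beta2\|\bv\|^2 .
\end{equation}

\subsection{Assumptions on the update rules}

\begin{assumption}\label{ass:rules}\leavevmode
\begin{itemize}
  \item[A5] For every $j\in\NN$,
    $\II^j\cup\dots\cup\II^{j+K-1}=\{1,\dots,L\}$.
  \item[A6] There are $\underline\tau,\sigma>0$ such that
    $\tau_\ell^n\ge\underline\tau$ and $1/\tau_\ell^n-\beta_f^n\ge\sigma$ for
    all $n\in\NN$ and $\ell\in\II^n$.
\end{itemize}
\end{assumption}

\begin{remark}
The step-sizes do not appear in the statement of \cite[Theorem~3.9]{flex}. Its
proof assumes $0<\tau_\ell^n<1/\beta_f^n$, and takes the constants in the
decrease and subgradient estimates to be uniform over the cycles. Condition A6
spells out this uniformity. It follows from $0<\tau_\ell^n<1/\beta_f^n$ when
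the step-sizes take finitely many values. The theorem is false if either
uniform bound is dropped (Appendix~\ref{app}).
\end{remark}

\subsection{Main result: convergence to a critical point}

We use the constants $a:=\sigma/(2K)$, $M:=\beta_f+1/\underline\tau$ and
$b:=M\sqrt L$.

\begin{proposition}\label{prop:cycle}
Under Assumptions \ref{ass:functions} and \ref{ass:rules}, every cycle $k$ has
the following properties.
\begin{enumerate}
\item \emph{Sufficient decrease.}
  \begin{equation}\label{eq:decrease}
    aD_k^2\le\Psi(\xb^k)-\Psi(\xb^{k+1}).
  \end{equation}
\item \emph{Quadratic minorant.} There is $\bs^k\in\Hi$ with
  $\|\bs^k\|\le bD_k$ such that
  \begin{equation}\label{eq:minorant}
    (\forall\by\in\Hi)\quad
    \Psi(\by)\ge\Psi(\xb^{k+1})+\langle\bs^k,\by-\xb^{k+1}\rangle
       -\frac M2\|\by-\xb^{k+1}\|^2 .
  \end{equation}
  In particular, $\bs^k\in\partial\Psi(\xb^{k+1})$.
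\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{1.} For $\ell\in\II^n$, \eqref{eq:model} gives
$g_\ell(x_\ell^{n+1})+Q_\ell^n(x_\ell^{n+1})\le g_\ell(x_\ell^n)$. Sum over
$\ell\in\II^n$, and add \eqref{eq:descent} for $f$ at $\bx^n$ with
$\bv=\bx^{n+1}-\bx^n$ and $\beta=\beta_f^n$, as \eqref{eq:lip} allows. The
linear terms cancel, and A6 leaves
\[
  \frac\sigma2\|\bx^{n+1}-\bx^n\|^2\le\Psi(\bx^n)-\Psi(\bx^{n+1}).
\]
Summing over the cycle and applying the Cauchy-Schwarz inequality gives
\eqref{eq:decrease}.

\textbf{2.} Write $\bz=\xb^{k+1}$. By A5, there is a last iteration $n_\ell$
of the cycle at which block $\ell$ is active. Then
$z_\ell=x_\ell^{n_\ell+1}$ minimizes $g_\ell+Q_\ell^{n_\ell}$. Summing over
$\ell$, we see that
\[
  \bz\ \text{ minimizes }\ \Psi+q,\qquad\text{where}\quad
  q(\by):=\sum_{\ell=1}^LQ_\ell^{n_\ell}(y_\ell)-f(\by).
\]
The gradient of $q$ is $M$-Lipschitz, so \eqref{eq:descent} gives
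\[
  \Psi(\bz)-\Psi(\by)\le q(\by)-q(\bz)
  \le\langle\nabla q(\bz),\by-\bz\rangle+\frac M2\|\by-\bz\|^2 .
\]
This is \eqref{eq:minorant} with $\bs^k=-\nabla q(\bz)$. By the definition of
$Q_\ell^{n_\ell}$ we have $\nabla_\ell q(\bx^{n_\ell})=0$. Hence
$\|s_\ell^k\|\le M\|\bz-\bx^{n_\ell}\|\le MD_k$ for each $\ell$.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.9]{flex}}]\label{th:main}
Under Assumptions \ref{ass:functions} and \ref{ass:rules}, any sequence
produced by \eqref{eq:algo} has the following properties.
\begin{enumerate}
\item Its length is finite:
  $\sum_k\|\xb^{k+1}-\xb^k\|\le\sum_n\|\bx^{n+1}-\bx^n\|<+\infty$.
\item The points $\xb^k$ tend to a critical point $\xh$ of $\Psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: a critical limit point.}
By \eqref{eq:decrease} and A1, the values $\Psi(\xb^k)$ decrease to a finite
limit $\Psi_*$, the lengths $D_k$ tend to $0$, and some subsequence
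$\xb^{k_j}$ converges to a point $\xh$. Let $j\to\infty$ in
\eqref{eq:minorant} with $k+1=k_j$:
\[
  (\forall\by\in\Hi)\quad\Psi(\by)\ge\Psi_*-\frac M2\|\by-\xh\|^2 .
\]
Taking $\by=\xh$ and using lower semicontinuity, we get $\Psi(\xh)=\Psi_*$.
The same inequality now says that $0\in\partial\Psi(\xh)$.

\smallskip
\textbf{Step 2: cycles that end near $\xh$.}
Take $\rho,\eta,\varphi$ from the KŁ property at $\xh$. Put
$r_k:=\Psi(\xb^k)-\Psi(\xh)$, which decreases to $0$, and consider from now on
only indices $k$ with $r_k<\eta$. Define
\[
  \psi(t):=4\sqrt{t/a}+\frac{2b}{a}\,\varphi(t/2).
\]
Both terms are continuous, increasing and zero at $0$. We claim that
\begin{equation}\label{eq:length}
  \|\xb^{k+1}-\xh\|<\rho\quad\Longrightarrow\quad
  D_k\le\psi(r_k)-\psi(r_{k+1}).
\end{equation}
If $r_{k+1}\le r_k/2$, then \eqref{eq:decrease} gives
$D_k\le\sqrt{r_k/a}\le4\big(\sqrt{r_k/a}-\sqrt{r_{k+1}/a}\big)$. Otherwise
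$r_{k+1}>r_k/2>0$, and \eqref{eq:kl} at $\xb^{k+1}$ gives
$1\le bD_k\,\varphi'(r_{k+1})\le bD_k\,\varphi'(r_k/2)$. Multiply by $D_k$,
then use \eqref{eq:decrease} and the concavity of $\varphi$:
\[
  D_k\le\frac ba\,\varphi'(r_k/2)\,(r_k-r_{k+1})
  \le\frac{2b}{a}\big(\varphi(r_k/2)-\varphi(r_{k+1}/2)\big).
\]
In both cases \eqref{eq:length} follows.

\smallskip
\textbf{Step 3: the truncated distance.}
Let $h_k:=\min\{\|\xb^k-\xh\|,\rho\}$. Wherever the iterates lie,
\[
  h_k-h_{k+1}\le\psi(r_k)-\psi(r_{k+1}).
\]
Indeed, if $h_{k+1}=\rho$, the left side is at most $0$. If $h_{k+1}<\rho$, it
is at most $D_k$ and \eqref{eq:length} applies. Thus the sequence
$h_k-\psi(r_k)$ is non-decreasing. It tends to $0$ along $(k_j)$, so
\begin{equation}\label{eq:distance}
  h_k\le\psi(r_k)\longrightarrow0 .
\end{equation}
Hence $\xb^k\to\xh$. Now \eqref{eq:length} applies to all large $k$, and
summing it gives $\sum_kD_k<+\infty$.
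\end{proof}

The estimates \eqref{eq:lip} and \eqref{eq:decrease} are obtained in the usual
way. The rest of the argument compares with earlier proofs as follows.
\begin{enumerate}
\item \textbf{Quadratic minorant.} It holds on all of $\Hi$ with a fixed $M$,
  so it survives the passage to the limit. \emph{What it replaces:} the sum
  and product rules for subdifferentials, the explicit subgradient, the
  blockwise $\limsup$ argument and the closedness of $\partial\Psi$
  \cite[Propositions 3.1 and 3.7(2), Lemma 3.8(1)]{flex}.
\item \textbf{Length of one cycle.} The device of \cite{mp,yang} bounds each
  cycle without reference to its neighbors. \emph{What it replaces:} the
  recursion between $D_k$ and $D_{k-1}$, and the separate treatment of the
  case $r_k=0$.
\item \textbf{Truncated distance.} It turns the local estimate
  \eqref{eq:length} into one that holds wherever the cycle ends. \emph{What it
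  replaces:} the properties of the set of limit points together with the
  uniformized KŁ inequality \cite{palm,ochs,flex,yang}, or else the induction
  of \cite{abs,fgp}.
\end{enumerate}

\begin{remark}
The proof uses coercivity only to find one limit point, and the KŁ property
only at that point. It uses A5 only when $j$ is a multiple of $K$.
\end{remark}

\subsection{Some consequences}

The complements to the theorem given in \cite{flex} follow from the same
estimates.

\paragraph{Convergence of the inner iterates.}
For $n$ in cycle $k$ we have $\|\bx^n-\xb^k\|\le D_k$. Therefore
$\bx^n\to\xh$.

\paragraph{Convergence rates.}
For large $k$, \eqref{eq:distance} reads $\|\xb^k-\xh\|\le\psi(r_k)$, a bound
of the type found in \cite{fgp}. It yields the rates of \cite{ab} when
$\varphi(t)=ct^{1-\theta}$ with $\theta\in[0,1)$. If some $r_k$ vanishes, the
sequence is eventually constant by \eqref{eq:decrease}. Suppose that none does,
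and put $\vartheta:=\max\{\theta,1/2\}$. Then $\psi(t)=O(t^{1-\vartheta})$ as
$t\to0$. For large $k$, the two cases of Step~2 give
\[
  r_k-r_{k+1}\ge\min\Big\{\frac{r_k}2,\ \frac{a}{b^2\varphi'(r_k/2)^2}\Big\}
  \ge\gamma r_k^{2\vartheta}
\]
with a constant $\gamma\in(0,1)$.
\begin{enumerate}
\item For $\theta=0$, \eqref{eq:kl} would give $bcD_k\ge1$ for all large $k$,
  contradicting $D_k\to0$. So the sequence is eventually constant.
\item For $0<\theta\le1/2$, we get $r_{k+1}\le(1-\gamma)r_k$. So
  $\|\xb^k-\xh\|=O((1-\gamma)^{k/2})$.
\item For $\theta>1/2$, the convexity of $t\mapsto t^{1-2\theta}$ gives
  $r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)\gamma$. So
  $\|\xb^k-\xh\|=O(k^{-(1-\theta)/(2\theta-1)})$.
\end{enumerate}

\subsection{Convexity of the regularization}

If $g_\ell$ is convex, then $g_\ell+Q_\ell^n$ is $1/\tau_\ell^n$-strongly
convex. The first inequality in the proof of Proposition~\ref{prop:cycle} then
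gains the term $\|x_\ell^{n+1}-x_\ell^n\|^2/(2\tau_\ell^n)$ on its left side.
The upper bound on the step-sizes serves only to prove \eqref{eq:decrease}.
Hence Theorem~\ref{th:main} remains true if, for the convex blocks, the second
condition in A6 is relaxed to $2/\tau_\ell^n-\beta_f^n\ge\sigma$.

\section{Conclusion}

The convergence of \flex{} follows from the descent lemma and from the KŁ
inequality at a single point. The block structure is confined to
Proposition~\ref{prop:cycle}, so the same three steps apply to any method
whose cycles satisfy its two conclusions.

\appendix
\section{Supplementary material on the step-sizes}\label{app}

This appendix plays no part in the proof. It shows that neither bound in A6
can be dropped. Both examples have $L=K=1$ and $\beta_f^n=1$, and satisfy
A1--A5 with step-sizes $0<\tau_n<1$.

\paragraph{Step-sizes tending to $0$.}
On $\RR$, take $f(x)=x^2/2$, $g_1=0$, $x^0=1$ and $\tau_n=(n+2)^{-2}$. The
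iterates converge to $\prod_{m\ge2}(1-m^{-2})=1/2$, which is not critical.

\paragraph{Step-sizes tending to $1/\beta_f^n$.}
Define
\[
  u_0=1,\qquad \frac1{\tau_n}=1+\frac{u_n^2}{400},\qquad
  u_{n+1}=\frac{u_n}{1+\tau_n},\qquad v_n=(-1)^n .
\]
Then $1/2\le\tau_n<1$ and $u_n/2\le u_{n+1}\le2u_n/3$. For $v=\pm1$, let
$S_v:=\{0\}\cup\{u_n: v_n=v\}$. On $\RR^2$, take $f(u,v)=v^2/2$ and
\[
  g_1(u,v)=\frac{u^2}2+\frac14\dist(u,S_v)^2\ \text{ if }v=\pm1,
  \qquad g_1(u,v)=+\infty\ \text{ otherwise}.
\]
Only A2 needs checking. Since $\dist(\cdot,S_v)$ is $1$-Lipschitz and
$\dist(u,S_v)\le|u|$, the first component of any subgradient of $\Psi$ at
$(u,\pm1)$ lies within $|u|/2$ of $u$. Thus
$\dist(0,\partial\Psi(u,\pm1))\ge|u|/2$, while
$0\le\Psi(u,\pm1)-1/2\le u^2$. The KŁ property follows, with
$\varphi(t)=4\sqrt t$ where $u=0$ and with a linear $\varphi$ where $u\ne0$.

At $\bx^n=(u_n,v_n)$, the function minimized in \eqref{eq:model} equals, up to
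a constant,
\[
  \frac{1+1/\tau_n}{2}\,(u-u_{n+1})^2+\frac14\dist(u,S_v)^2+
  \begin{cases}0&\text{if }v=v_n,\\ u_n^2/200&\text{if }v=-v_n.\end{cases}
\]
For $v=-v_n$, its minimum is $u_n^2/200$, attained only at $u=u_{n+1}$. For
$v=v_n$, the inequality $p^2+q^2/4\ge(p+q)^2/5$ bounds it below by
\[
  \frac15\dist(u_{n+1},S_{v_n})^2
  =\frac15\min\{u_n-u_{n+1},\,u_{n+1}-u_{n+2}\}^2\ge\frac{u_n^2}{180}.
\]
Starting from $(1,1)$, the algorithm therefore produces
$\bx^n=(u_n,(-1)^n)$. This sequence has infinite length and does not converge.

\end{document}
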